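\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,booktabs,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\done}{\hfill$\square$\medskip}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\KL}{KL}

\title{Inverse Concave-Utility Reinforcement Learning\\ Takes $\sqrt{2S}$ Environments}
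\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study when the reward of an agent can be recovered if the agent maximises an unknown concave function of its occupancy measure. Inverse concave-utility reinforcement learning (I-CURL) was introduced to learn rewards from bounded rational behaviour. For a fully mixed expert, however, its feasible set cannot tell a reward from its negative. We show that a few small changes to the dynamics remove this ambiguity, and we determine exactly how many are needed. Suppose there are $S$ states and the utility is locally smooth and strongly concave, but otherwise arbitrary. The equilibrium reward can be recovered to every accuracy from $m$ additional environments if and only if $\binom m2\ge S-2$. Our estimator uses polynomially many demonstrations, while the lower bound holds for adaptive learners that may choose any dynamics and observe the policy exactly. For a fixed number of actions, small error $\epsilon$ and condition number $\kappa$, the optimal number of environments is $\Theta(\min\{\sqrt\kappa\log(1/\epsilon),\sqrt S\})$. In particular, the true state reward of a bounded rational agent can be learned without knowing the form of its convex cognitive cost or its default policy.
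\end{abstract}

\section{Introduction}
\label{sec:intro}

In this work, we determine how many environments are needed to recover the reward in \emph{inverse concave-utility reinforcement learning} (I-CURL). A CURL agent maximises a concave function $F$ of its state-action occupancy measure \cite{hazan,zahavy,geist}. \c{C}elikok, van de Meent and Oliehoek \cite{celikok} posed the inverse problem and described its feasible rewards through an associated mean-field game. Their motivation was that information-limited and other bounded rational behaviour is CURL behaviour, so that solving the inverse problem should reveal what such an agent wants. Whether the true reward can be singled out, and from how much data, was left open.

The standard identifiability results in inverse reinforcement learning (IRL) assume that the map from rewards to behaviour is known (see table \ref{tbl:results}). Some assumption is unavoidable, since behaviour alone cannot be decomposed into a reward and a planner \cite{armstrong}. Concavity is a much weaker assumption. The unknown is a function of $SA$ variables, and it can couple the decisions in all states, as a shared budget of attention would. An incentive placed in one state may then change the behaviour in every other.

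\begin{table}[h]
\centering
\caption{Total number of environments used to recover a reward. Here $S$ is the number of states, $\epsilon$ is the error, and $m_S=\lceil(1+\sqrt{8S-15})/2\rceil\approx\sqrt{2S}$. The last row is for a fixed number of actions.}
\label{tbl:results}
\medskip
\begin{tabular}{@{}ll@{}}
\toprule
\emph{Agent} & \emph{Environments}\\
\midrule
Perfectly rational \cite{amin} & $O(\log(S/\epsilon))$\\
Known regulariser \cite{cao,rolland,schlag} & $2$, under a rank condition\\
Unknown concave utility, $\epsilon\to0$ (this work) & exactly $1+m_S$\\
Unknown concave utility, condition number $\kappa$ (this work) & $\Theta(\min\{\sqrt\kappa\log(1/\epsilon),\sqrt S\})$\\
\bottomrule
\end{tabular}
\end{table}

Consider the overburdened captain of \cite{celikok}, who sails to a second-best port because the route to the best one takes too much effort. Place the captain in a simulator where steering has no effect, so that they follow their habits. Now change the dynamics slightly, in such a way that the habitual policy still visits every state as often as before. Deviating from habit now pays a little, and the captain deviates a little. The deviation depends on both the reward and the unknown cost of effort. However, any two such experiments obey a \emph{reciprocity} law: the response to the first, valued at the incentives of the second, equals the response to the second, valued at the incentives of the first. This is a linear equation for the reward in which the cost does not appear. So $m$ experiments give $\binom m2$ equations, while a state reward has $S-2$ degrees of freedom up to scale and shift. We prove that these equations can be solved stably, and that no other method succeeds with even one experiment fewer.

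Section \ref{sec:background} gives the background. In section \ref{sec:main} we show why one environment is not enough and state the main theorem. Sections \ref{sec:probe} and \ref{sec:upper} construct the experiments and the estimators. Section \ref{sec:lower} gives the lower bound, which is the main technical step. Section \ref{sec:bounded} applies both bounds to bounded rational agents.

\section{Background}
\label{sec:background}

Norms are Euclidean or operator norms, and $\one$ is the all-ones vector. The letters $c,C$ denote positive absolute constants whose values may change from line to line.

\subsection{Concave Utility Reinforcement Learning}

We fix $S\ge3$ states, $A\ge2$ actions, a discount factor $\gamma\in(0,1)$ and an initial distribution $\mu_0$ with full support. An \emph{environment} is a transition kernel $T$, viewed as an $SA\times S$ matrix.

\begin{definition}[Occupancy Measures and Responses]
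Let $(B_Td)(s)=\sum_a d(s,a)-\gamma(T^\top d)(s)$. The set of discounted occupancy measures of $T$ is $\K_T=\{d\ge0: B_Td=(1-\gamma)\mu_0\}$. A CURL agent has a continuous concave utility $F$ on the simplex over state-action pairs. Its response to $T$ is a maximiser $d_T$ of $F$ over $\K_T$.
\end{definition}

For a policy $\rho$ and $\nu\in\R^S$, write $(\nu\otimes\rho)(s,a)=\nu(s)\rho(a|s)$, and let $\mathcal N_\rho$ be the space of all such vectors. We have $B_T(\nu\otimes\rho)=(I-\gamma T_\rho^\top)\nu$, where $T_\rho$ is the state transition matrix of $\rho$. Hence
\begin{equation}
\label{eq:inverse}
B_T:\mathcal N_\rho\to\R^S\ \text{ is invertible, with inverse of norm at most }\sqrt S/(1-\gamma).
\end{equation}
The occupancy measure $d_T^\rho$ of $\rho$ is the unique point of $\K_T\cap\mathcal N_\rho$. Since $B_T^\top\one=(1-\gamma)\one$, the entries of every vector in $\ker B_T$ sum to zero.

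\subsection{Feasible Rewards for I-CURL}

Let $T_0$ be a known \emph{reference environment}, let $B_0=B_{T_0}$, and let $d^E=d_{T_0}$ be the expert's behaviour in it. A CURL problem with differentiable $F$ is equivalent to a mean-field game with reward $R(\cdot,\cdot,d)=\nabla F(d)$ \cite{geist}. This leads to the following notion.

\begin{definition}[Feasible Rewards \cite{celikok}]
A game reward $R$ is feasible if $d^E$ maximises $d\mapsto\ip{d}{R(\cdot,\cdot,d^E)}$ over $\K_{T_0}$.
\end{definition}

\subsection{Probabilistic Tools}

The lower bound uses three known results.
\begin{enumerate}
\item[(P1)] If $f$ is a polynomial of degree at most $k$ in a Gaussian vector, then $\|f\|_{L^4}\le3^{k/2}\|f\|_{L^2}$ \cite[Theorem 5.10]{janson}. By H\"older's inequality, $\|f\|_{L^2}\le3^k\|f\|_{L^1}$.
\item[(P2)] If $f\ne0$ is a polynomial of degree at most $k$ in a vector with a log-concave density, then $g=|f|^{1/k}$ satisfies $\Pr(g\le u\,\EE g)\le Cu$ for all $u>0$ \cite[Theorem 8]{cw}. With Markov's inequality this gives $\EE\big|\log|f|-\EE\log|f|\big|\le Ck$.
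\item[(P3)] Let $\Xi$ be an $N\times k$ standard Gaussian matrix, $k\ge N\ge2$, and let $p=k-N+1$. Each of the bounds $s_{\max}(\Xi)\le\sqrt k+\sqrt N+u$ and $s_{\min}(\Xi)\ge\sqrt k-\sqrt N-u$ fails with probability at most $e^{-u^2/2}$ \cite[Theorem II.13]{ds}. Also $\Pr\big(s_{\min}(\Xi)\le up/(e\sqrt k)\big)\le u^p$ \cite[Proposition A.3]{hmt}.
\end{enumerate}

\section{Reward Recovery for I-CURL}
\label{sec:main}

We first describe what the reference environment leaves undetermined.

\begin{lemma}
\label{lem:one}
Suppose all entries of $d^E$ are positive. Then $R$ is feasible if and only if $R(\cdot,\cdot,d^E)=B_0^\top V$ for some $V\in\R^S$. In that case, for every environment $T$ and every $d\in\K_T$,
\[
\ip{R(\cdot,\cdot,d^E)}{d-d^E}=\gamma\ip{d}{(T-T_0)V}.
\]
\end{lemma}
\emph{Proof.} The set $\K_{T_0}$ contains a neighbourhood of $d^E$ in $d^E+\ker B_0$. A linear function is therefore maximised at $d^E$ exactly when it vanishes on $\ker B_0$. The identity follows from $B_0(d-d^E)=\gamma(T-T_0)^\top d$. \done

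The feasible set thus places no restriction on the \emph{value function} $V$, and it contains $-R$ along with $R$. Yet the identity shows that $V$ decides, to first order, which changes of the dynamics help the agent. We take the recovery of $V$, or equivalently of the equilibrium reward $\nabla F(d^E)=B_0^\top V$, as the goal.

Gradients on the simplex are defined up to a multiple of $\one$, and positive multiples of $F$ produce the same behaviour. So we take $V$ to be a unit vector orthogonal to $\one$. This excludes only agents that already attain their maximum over the whole simplex. We write
\[
\X=\{x\in\R^S:\ip{x}{\one}=0\},\qquad \U=\ker B_0,\qquad n=\dim\X=S-1,\qquad N=\dim\U=S(A-1),
\]
and let $P$ be the orthogonal projection onto $\U$. We assume that every state can be entered under $T_0$, which may be deterministic. Let $\Lambda_0$ be a common upper bound on $S$, $A$, $1/\gamma$, $1/(1-\gamma)$, and on $1/\mu_0(s')$ and $1/\max_{s,a}T_0(s'|s,a)$ for all $s'$.

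\begin{assumption}[Regular utility]
\label{assm:regular}
For known $\kappa\ge2$ and $\Lambda\ge\Lambda_0$, the following hold.
\begin{enumerate}
\item[(i)] All entries of $d^E$ are at least $2/\Lambda$. Within distance $1/\Lambda$ of $d^E$, the Hessian of $F$ exists, has norm at most $\Lambda$, and is $\Lambda$-Lipschitz.
\item[(ii)] $\nabla F(d^E)=B_0^\top V$ for a unit vector $V\in\X$.
\item[(iii)] The operator $H$ on $\U$ given by the quadratic form $-\nabla^2F(d^E)$ has eigenvalues at least $1/\Lambda$ and condition number at most $\kappa$.
\end{enumerate}
\end{assumption}

No parametric form or separability across states is assumed. Away from $d^E$, the utility only has to be concave.

\begin{definition}[Environment Complexity]
A learner observes the agent in $T_0$ and in $m$ further environments, which it may choose adaptively and at random. In each environment $T$ it may request any finite number of demonstrations, which are independent pairs $(s,a)\sim d_T$. It is $\epsilon$-accurate if, for every $F$ satisfying assumption \ref{assm:regular}, its output satisfies $\|\hat V-V\|\le\epsilon$ with probability at least $2/3$. We let $m^*(\epsilon)$ be the least $m$ for which an $\epsilon$-accurate learner exists.
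\end{definition}

\begin{theorem}[Environment Complexity of I-CURL]
\label{thm:main}
Let $m_S$ be the least $m$ with $\binom m2\ge S-2$. There are absolute constants $c,C$ such that the following hold for $\Lambda\ge\Lambda_0^C$ and $0<\epsilon\le1/2$.
\begin{enumerate}
\item[(a)] We have $m^*(\epsilon)\le m_S$, with equality whenever $\epsilon\le\exp(-CAS^{3/2})$.
\item[(b)] If $\epsilon\le A^{-C}$, then
\[
c\min\Big\{\frac{\sqrt\kappa}{A}\log\frac1\epsilon,\ \sqrt S\Big\}\le m^*(\epsilon)\le C\min\Big\{\sqrt\kappa\log\frac1\epsilon,\ \sqrt S\Big\}.
\]
\item[(c)] If $\kappa\ge A^2S$, then $m^*(\epsilon)^2\ge2(S-2)\big(1-C\log A/\log(1/\epsilon)\big)$.
\end{enumerate}
The upper bounds are attained with $\Lambda^C\epsilon^{-4}$ demonstrations. The lower bounds hold even if the learner is told each $d_T$ exactly.
\end{theorem}

The threshold $m_S$ does not depend on $A$, $\gamma$, $\kappa$ or $T_0$. By part (c) it also matters at moderate accuracy: for fixed $A$ and $\kappa$ of order $S$, a small constant error already requires almost $\sqrt{2S}$ environments. We complete the proof at the end of section \ref{sec:lower}.

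\subsection{Compensated Environments}
\label{sec:probe}

In the proofs of the upper bounds, $O(\cdot)$ hides a factor $\Lambda^C$. Let $W_0=-\gamma PT_0$. A \emph{probe} is a linear map $W:\R^S\to\U$ with $W\one=0$ and $\|W-W_0\|\le\Lambda^{-4}$. Note that $W_0$ is a probe. Given a distribution $\hat d$ that estimates $d^E$ and a step size $h>0$, define
\begin{equation}
\label{eq:design}
T=T_0+\frac h\gamma\,(I-\one\hat d^\top)J,\qquad J=W-W_0-\gamma T_0 .
\end{equation}
Then $PJ=W$ and $(T-T_0)^\top\hat d=0$. If $\hat d=d^E$, the agent can therefore keep its old occupancy measure. Following consumer theory \cite{slutsky}, we call such a change \emph{compensated}.

\begin{lemma}
\label{lem:probe}
If $h\le\Lambda^{-C}$ and $\|\hat d-d^E\|\le h^2$, then \eqref{eq:design} is a transition kernel, and every response to it satisfies
\[
d_T=d^E+hH^{-1}WV+O(h^2).
\]
The same holds if the agent maximises in $T$ another concave function whose gradient is within $O(h^2)$ of $\nabla F$ on the ball of assumption \ref{assm:regular}.
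\end{lemma}
\emph{Proof.} The rows of $T$ sum to one, and
\[
T=(1-h)T_0+h\big[\one\hat d^\top T_0+\gamma^{-1}(I-\one\hat d^\top)(W-W_0)\big].
\]
The first matrix in the bracket has entries at least $\Lambda^{-2}$. The second has entries at most $2\Lambda^{-3}$ in absolute value. So $T$ is a kernel. Its flow operator is
\begin{equation}
\label{eq:flow}
B_Tu=B_0u-hJ^\top\big(u-\ip{\one}{u}\hat d\big).
\end{equation}

Let $y=hH^{-1}WV\in\U$. By \eqref{eq:flow}, $B_T(d^E+y)-(1-\gamma)\mu_0=-hJ^\top(d^E+y-\hat d)=O(h^2)$. By \eqref{eq:inverse}, there is a point $d'=d^E+y+O(h^2)$ with $B_Td'=(1-\gamma)\mu_0$.

Let $w\in\ker B_T$ be a unit vector. Then $B_0w=hJ^\top w$ by \eqref{eq:flow}, and so $w=Pw+O(h)$ by \eqref{eq:inverse}. A Taylor expansion at $d^E$ gives
\begin{align*}
\ip{\nabla F(d')}{w}&=\ip{V}{B_0w}+\nabla^2F(d^E)[y,w]+O(h^2)\\
&=h\ip{JV}{Pw}-\ip{Hy}{Pw}+O(h^2)=O(h^2),
\end{align*}
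because $Hy=hPJV$. For $0\le t\le h$ we also have $-\nabla^2F(d'+tw)[w,w]=\ip{Pw}{HPw}+O(h)\ge1/(2\Lambda)$. Hence
\[
\ip{\nabla F(d'+tw)}{w}\le O(h^2)-t/(2\Lambda).
\]
The right side is negative for some $t=O(h^2)$ that does not depend on $w$. For small $h$ we have $t\le h$ and $d'+tw\in\K_T$. By concavity along each ray from $d'$, every maximiser over $\K_T$ is within distance $t$ of $d'$. An error of $O(h^2)$ in the gradient does not affect the last display. \done

The empirical distribution of $K$ demonstrations has mean squared error at most $1/K$. So $K=\lceil h^{-4}/\delta\rceil$ demonstrations estimate an occupancy measure to within $h^2$ with probability $1-\delta$. With such estimates $\hat d$ of $d^E$ and $\hat d_T$ of $d_T$,
\begin{equation}
\label{eq:answer}
P(\hat d_T-\hat d)/h=H^{-1}WV+O(h).
\end{equation}
We call this vector the \emph{answer} to the probe $W$. Each answer costs one environment.

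\subsection{Recovery from Reciprocity}
\label{sec:upper}

Let $y_i=H^{-1}W_iV$ be the ideal answers to probes $W_1,\dots,W_m$. Since $H$ is symmetric,
\begin{equation}
\label{eq:recip}
\ip{y_i}{W_jV}=\ip{y_j}{W_iV}\quad\text{for all }i<j. \qquad\textbf{(Reciprocity)}
\end{equation}
These equations are linear in $V$ and do not contain $H$. We show that random probes make them well conditioned.

\begin{proposition}[Non-adaptive Recovery]
\label{prop:upper}
Let $\epsilon,\delta\in(0,1/2]$. From $m_S$ environments, chosen all at once after observing $T_0$, and $(\Lambda/\delta)^C\epsilon^{-4}$ demonstrations, one singular value decomposition gives $\hat V$ with $\|\hat V-V\|\le\epsilon$ with probability at least $1-\delta$.
\end{proposition}
\emph{Proof.} We use the following observation twice. Suppose a matrix has $k$ columns and at least $k$ rows. Suppose its columns are independent Gaussian vectors with arbitrary means and covariances at least $\sigma^2I$. Then
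\begin{equation}
\label{eq:smin}
s_{\min}\ge\sigma\delta k^{-3/2}\quad\text{with probability at least }1-\delta.
\end{equation}
To see this, project a column on a unit normal to the other columns. This shows that its distance from their span is below $\sigma\delta/k$ with probability at most $\delta/k$. The least singular value is at least $k^{-1/2}$ times the least of these distances.

Let $m=m_S$, and note that $m\le n\le N$. Take $W_i=W_0+\sigma G_i$, where the $G_i:\X\to\U$ are independent standard Gaussian matrices, extended by $G_i\one=0$. For $\sigma=\delta\Lambda^{-C}$, Markov's inequality shows that all the $W_i$ are probes with probability $1-\delta$. Let $Y=[y_1,\dots,y_m]$. By \eqref{eq:smin} for the columns $W_iV$, we have $s_{\min}(Y)\ge(\delta/\Lambda)^C$ with probability $1-\delta$.

Define $\LL:\X\to\R^{\binom m2}$ by $(\LL w)_{ij}=\ip{y_i}{W_jw}-\ip{y_j}{W_iw}$ for $i<j$. By \eqref{eq:recip}, $\LL V=0$. Let $w_1,\dots,w_{n-1}$ be an orthonormal basis of $\X\cap V^\perp$. The vectors $G_jw_l$ are independent standard Gaussians, independent of $Y$. So, given $Y$, the vectors $\LL w_l$ are independent Gaussians. To bound their covariance, extend coefficients $(a_{ij})_{i<j}$ to an antisymmetric matrix $a$. Then
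\[
\sum_{i<j}a_{ij}(\LL w_l)_{ij}=\sum_j\Big\langle\sum_ia_{ij}y_i,\ W_jw_l\Big\rangle
\]
has conditional variance $\sigma^2\|Ya\|_F^2\ge\sigma^2s_{\min}(Y)^2\sum_{i<j}a_{ij}^2$. Since $\binom m2\ge n-1$, \eqref{eq:smin} applies to $[\LL w_1,\dots,\LL w_{n-1}]$. Outside a further event of probability $\delta$,
\begin{equation}
\label{eq:gap}
\|\LL w\|\ge(\delta/\Lambda)^C\|w\|\quad\text{for all }w\in\X\cap V^\perp.
\end{equation}

The learner forms $\hat\LL$ from the answers $\hat y_i$ in \eqref{eq:answer}, so that $\|\hat\LL-\LL\|=O(h)$. It outputs a unit vector $\hat V\in\X$ minimising $\|\hat\LL\hat V\|$, with the sign chosen so that $\ip{\hat y_1}{W_1\hat V}\ge0$. We have $\|\hat\LL\hat V\|\le\|\hat\LL V\|=O(h)$, hence $\|\LL\hat V\|=O(h)$. By \eqref{eq:gap}, $\hat V$ is within $(\Lambda/\delta)^Ch$ of $V$ or of $-V$. Moreover, $\ip{y_1}{W_1V}=\ip{y_1}{Hy_1}\ge s_{\min}(Y)^2/\Lambda$. For $h=\epsilon(\delta/\Lambda)^{C}$ with a large enough exponent, the sign is therefore correct and the error is at most $\epsilon$. A union bound over these events and the $m+1$ empirical estimates, with $\delta$ rescaled, completes the proof. \done

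For a well-conditioned utility, adaptivity can reduce the number of environments further.

\begin{proposition}[Adaptive Recovery]
\label{prop:adaptive}
For $\epsilon\le1/2$, there is an $\epsilon$-accurate learner that uses at most $C\sqrt\kappa\log(1/\epsilon)$ environments and $\Lambda^C\epsilon^{-4}$ demonstrations.
\end{proposition}

The learner runs a Krylov method in which the agent supplies the matrix-vector products. The proof is in appendix \ref{apn:adaptive}.

\subsection{A Matching Lower Bound}
\label{sec:lower}

Counting the equations \eqref{eq:recip} does not give a lower bound. A learner can use large or uncompensated changes, and it can exploit the positivity of $H$, as proposition \ref{prop:adaptive} does. It can also make the responses nearly linearly dependent, which yields further nearly exact equations. The next theorem covers all such strategies.

\begin{theorem}
\label{thm:lower}
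Let $\Lambda\ge\Lambda_0^C$ and $\epsilon\le1/2$. If a learner that observes $d_T$ exactly is $\epsilon$-accurate with $m$ further environments, then
\begin{equation}
\label{eq:lower}
\Big(S-2-\binom m2\Big)\log\frac1\epsilon\le CS\Big(\log A+\frac{mA}{\sqrt\kappa}\Big).
\end{equation}
\end{theorem}

We reduce it to the following statement about random matrices.

\begin{proposition}
\label{prop:core}
Let $N\ge n\ge2$ and $p\ge2$ be integers. Let $x\in\R^n$ and $\Xi\in\R^{N\times(N+p-1)}$ be independent and standard Gaussian, and let $H=\Xi\Xi^\top$. A learner adaptively chooses $M_1,\dots,M_m\in\R^{N\times n}$, observes $y_i=H^{-1}M_ix$, and outputs $\hat x$. Suppose that $q=n-1-\binom m2\ge1$ and that $\big\|\hat x-x/\|x\|\big\|\le\epsilon$ with probability at least $1/2$. Then
\[
q\log(1/\epsilon)\le C(n+mp+m\log N).
\]
\end{proposition}

The proof, in appendix \ref{apn:core}, compares the true experiment with an artificial one in which each answer is pure noise subject to reciprocity. In the artificial experiment, the posterior of $x$ can be computed, and it stays spread over $q+1$ dimensions. The divergence between the two experiments is bounded independently of the learner's choices.

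\medskip
\noindent\emph{Proof of theorem \ref{thm:lower}.} We may assume $q=S-2-\binom m2\ge1$, so that $m\le C\sqrt S$. Identify $\X$ with $\R^n$ and $\U$ with $\R^N$. Draw $x$ and $H$ as in proposition \ref{prop:core}, with $p=\lceil KN/\sqrt\kappa\rceil+1$ for a large absolute constant $K$. Put $k=N+p-1$. Apply (P3) with $u=3$ in the first two bounds and $u=1/10$ in the third. With probability at least $0.95$, the eigenvalues of $H$ lie in $[c/N,CN]$ and
\[
\sqrt{\operatorname{cond}(H)}\le\min\Big\{\frac{C_1k}{p},\ \frac{\sqrt k+\sqrt N+3}{(\sqrt k-\sqrt N-3)_+}\Big\},
\]
where $C_1$ does not depend on $K$. We have $k/p\le1+\sqrt\kappa/K$. If $\sqrt\kappa\ge2C_1$ and $K\ge2C_1$, the first term is at most $\sqrt\kappa$. If $\sqrt\kappa<2C_1$, then $k\ge KN/(2C_1)$, and the second term is at most $\sqrt2$ for large $K$. So $\operatorname{cond}(H)\le\kappa$ in both cases. Let $\mathcal G$ be the event that these bounds hold and $1/20\le\|x\|\le\sqrt{20n}$. Then $\Pr(\mathcal G)\ge4/5$.

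Let $\rho$ be the uniform policy. By \eqref{eq:inverse}, the projection $\Pi_T$ onto $\ker B_T$ along $\mathcal N_\rho$ exists for every kernel $T$ and has norm at most $\Lambda_0^C$. Write $\Pi=\Pi_{T_0}$, and consider the concave utility
\begin{equation}
\label{eq:hard}
F(d)=\frac1{\|x\|}\Big(\ip{B_0^\top x}{d}-\frac\lambda2\ip{\Pi d}{H\Pi d}\Big).
\end{equation}
The solutions of $B_Td=(1-\gamma)\mu_0$ are exactly the points $d=d_T^\rho+\Pi_Ty$ with $y\in\U$, and then $\Pi d=y$. In these coordinates,
\[
\|x\|F(d)=\text{const}+\ip{M_Tx}{y}-\frac\lambda2\ip{y}{Hy},\qquad M_T=P\,\Pi_T^\top B_0^\top .
\]
The unique maximiser over this affine space is
\begin{equation}
\label{eq:exact}
d_T=d_T^\rho+\lambda^{-1}\Pi_TH^{-1}M_Tx.
\end{equation}
All entries of $d_T^\rho$ are at least $\Lambda_0^{-3}$. Choose $\lambda=\Lambda_0^C$ so large that, on $\mathcal G$, the vector \eqref{eq:exact} is positive for every $T$. It is then the agent's response in every environment, however far from $T_0$.

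Since $M_{T_0}=0$, we have $d^E=d^\rho_{T_0}$, which does not depend on $(x,H)$. Also $V=x/\|x\|$, and the curvature on $\U$ is $\lambda H/\|x\|$. So on $\mathcal G$ the utility \eqref{eq:hard} satisfies assumption \ref{assm:regular} when $\Lambda\ge\Lambda_0^C$.

By \eqref{eq:exact}, an environment $T$ can be simulated with the single query $M_T$. If the formula does not return a distribution, which happens only outside $\mathcal G$, the simulation stops with an arbitrary output. An $\epsilon$-accurate learner thus succeeds in proposition \ref{prop:core} with probability at least $\frac23\cdot\frac45>\frac12$. Substituting $p\le C(1+SA/\sqrt\kappa)$ and $m\log N\le CS\log A$ gives \eqref{eq:lower}. \done

\noindent\emph{Proof of theorem \ref{thm:main}.} The upper bounds are propositions \ref{prop:upper} and \ref{prop:adaptive}. For the lower bounds, consider an $\epsilon$-accurate learner with $m$ further environments, and let $q=S-2-\binom m2$.

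(a) If $m<m_S$, then $q\ge1$ and $m\le C\sqrt S$. So \eqref{eq:lower} gives $\log(1/\epsilon)\le CAS^{3/2}$.

(b) If $\binom m2\ge(S-2)/2$, then $m\ge\sqrt{S/3}$. Otherwise $q\ge S/6$, and \eqref{eq:lower} gives $\log(1/\epsilon)\le C(\log A+mA/\sqrt\kappa)$. By the assumption on $\epsilon$, the term $C\log A$ is at most half of the left side.

(c) If $q\ge1$ and $\kappa\ge A^2S$, then $mA/\sqrt\kappa\le C$. Hence $q\le C(S-2)\log A/\log(1/\epsilon)$, which also holds when $q\le0$. Finally, $m^2\ge2(S-2-q)$. \done

\subsection{Bounded Rational Agents}
\label{sec:bounded}

For a bounded rational agent, the equilibrium reward mixes what the agent wants with the marginal cost of effort. A suitable reference environment separates the two. Suppose that in environment $T$ the agent maximises
\begin{equation}
\label{eq:bounded}
F_T(d)=\sum_{s,a}r(s)d(s,a)-\Omega(d,d_T^\rho).
\end{equation}
Here $r$ is a non-constant state reward, normalised to be a unit vector in $\X$, and $\rho$ is a default policy with full support. The \emph{cognitive cost} $\Omega(\cdot,d')$ is convex and is minimised at $d'$. All of $r$, $\rho$ and $\Omega$ are unknown. The information-limited agent of \cite{celikok} is the case $\Omega=\lambda\KL$.

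\begin{corollary}
\label{cor:bounded}
Let $T_0(\cdot|s,a)=\mu_0$ for all $(s,a)$. Consider the agents \eqref{eq:bounded} for which $F_{T_0}$ satisfies assumption \ref{assm:regular}, and $\nabla_d\Omega(d,d')$ is $\Lambda$-Lipschitz in $d'$ for $d,d'$ within distance $1/\Lambda$ of $d^E$. Then $V=r$, and all of theorem \ref{thm:main} holds for recovering $r$ within this class.
\end{corollary}
\emph{Proof.} Every $d\in\K_{T_0}$ has state marginal $\mu_0$. So in $T_0$ the agent only minimises its cost, and $d^E=\mu_0\otimes\rho$. This point is an interior minimiser of $\Omega(\cdot,d^E)$ on the simplex. Up to multiples of $\one$, we therefore have $\nabla F_{T_0}(d^E)(s,a)=r(s)=(B_0^\top r)(s,a)$. Hence $V=r$.

For $T$ as in \eqref{eq:design}, equation \eqref{eq:flow} gives $B_T(d^E-d_T^\rho)=O(h^3)$. Both measures lie in $\mathcal N_\rho$, so $d_T^\rho=d^E+O(h^3)$ by \eqref{eq:inverse}. Thus $\nabla F_T=\nabla F_{T_0}+O(h^3)$ near $d^E$. The last part of lemma \ref{lem:probe} applies, and the upper bounds follow.

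For the lower bounds, note that $\Pi d_T^\rho=0$ for every $T$. Up to a constant, \eqref{eq:hard} is then of the form \eqref{eq:bounded}, with $r=x/\|x\|$ and $\Omega(d,d')=\frac{\lambda}{2\|x\|}\ip{\Pi(d-d')}{H\Pi(d-d')}$. \done

The restriction to state rewards cannot be dropped while the default policy is unknown. Take the cost $\sum_{s,a}d(s,a)\log(\pi(a|s)/\rho(a|s))$, where $\pi$ is the policy of $d$. A reward $r(s,a)$ with default $\rho$ then gives the same utility as the state reward $\log\sum_a\rho(a|s)e^{r(s,a)}$ with default proportional to $\rho e^r$.

\section{Related Works}

The feasible-set view of IRL \cite{ng,metelli} describes all rewards that fit the behaviour in one environment, and \cite{celikok} extends it to CURL. Varying the environment to remove the ambiguity goes back to Amin and Singh \cite{amin}, whose experimental model we use. Their method runs a separate binary search in each state, which relies on the agent being perfectly rational. With a known regulariser, two sufficiently different environments identify the reward \cite{cao,rolland}, and there are finite-sample guarantees for transfer \cite{schlag}. Villin et al.\ \cite{villin} give guarantees for actively selected dynamics when the expert is entropy-regularised. Shah et al.\ \cite{shah} study empirically whether the demonstrator's biases can be learned along with the reward. To our knowledge, no earlier work determines the number of environments for an unknown concave utility.

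Compensated changes and the symmetry of the responses to them are due to Slutsky \cite{slutsky}. The closest use of such symmetry for identification is by Allen and Rehbeck \cite{allen}. They identify utility indices in static perturbed utility models, without knowing the perturbation, from demand as a function of regressors. Here the unknown is the multiplier of the flow constraints, and the question is how few experiments determine it. The iteration in proposition \ref{prop:adaptive} is a noisy version of the minimum-error Krylov method of Paige and Saunders \cite{paige}.

Wishart matrices and their Schur complements were used for query lower bounds by Braverman et al.\ \cite{braverman} and Chewi et al.\ \cite{chewi}. Dorn et al.\ \cite{dorn} work with the Wishart density restricted to the matrices consistent with the observations. In those problems the learner knows the vector to which the matrix is applied. In proposition \ref{prop:core} that vector is hidden, and each answer reveals exact linear information about it. The comparison experiment in appendix \ref{apn:core} is designed to account for this information.

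\section{Discussion}

Corollary \ref{cor:bounded} is consistent with the impossibility result of Armstrong and Mindermann \cite{armstrong}, who conclude that assumptions beyond the observed behaviour are needed. It shows that a qualitative assumption is enough: effort has a smooth convex cost, which is smallest at some default policy. The learner does not have to estimate this cost. Even its curvature has $N(N+1)/2$ entries, while the answers to all probes consist of only $m_SN$ numbers. The price of not knowing the cost is that about $\sqrt{2S}$ environments are needed where two were enough for a known regulariser.

\paragraph{Limitations and Future Work.} We recover the reward at the equilibrium, and the true state reward in the model \eqref{eq:bounded}. We do not recover the whole function $F$. The learner must be able to design the dynamics. The changes are small, but they shrink with $\epsilon$ and may add transitions that $T_0$ does not have. Assumption \ref{assm:regular} excludes deterministic experts and utilities with a kink at $d^E$, such as those with an active hard constraint. We have not optimised the number of demonstrations, and the bounds in theorem \ref{thm:main}(b) can differ by a factor of order $A$. Finding the threshold when the transition graph must be preserved is a natural next problem.

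\section{Conclusion}

For a fully mixed CURL agent, one environment leaves the value function completely undetermined. Each pair of compensated environments gives one linear equation for it, whatever the utility. We have shown that $m$ additional environments allow recovery to every accuracy exactly when $\binom m2\ge S-2$, and that polynomially many demonstrations then suffice. The same threshold governs learning the true state reward of a bounded rational agent whose cognitive cost is unknown.

\begin{thebibliography}{99}
\small
\bibitem{hazan} E. Hazan, S. Kakade, K. Singh and A. Van Soest. Provably efficient maximum entropy exploration. \emph{ICML}, 2019.
\bibitem{zahavy} T. Zahavy, B. O'Donoghue, G. Desjardins and S. Singh. Reward is enough for convex MDPs. \emph{NeurIPS}, 2021.
\bibitem{geist} M. Geist et al. Concave utility reinforcement learning: the mean-field game viewpoint. \emph{AAMAS}, 2022.
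\bibitem{celikok} M. M. \c{C}elikok, J.-W. van de Meent and F. A. Oliehoek. Inverse concave-utility reinforcement learning is inverse game theory. arXiv:2405.19024, 2024.
\bibitem{armstrong} S. Armstrong and S. Mindermann. Occam's razor is insufficient to infer the preferences of irrational agents. \emph{NeurIPS}, 2018.
\bibitem{amin} K. Amin and S. Singh. Towards resolving unidentifiability in inverse reinforcement learning. arXiv:1601.06569, 2016.
\bibitem{cao} H. Cao, S. N. Cohen and {\L}. Szpruch. Identifiability in inverse reinforcement learning. \emph{NeurIPS}, 2021.
\bibitem{rolland} P. Rolland, L. Viano, N. Sch\"urhoff, B. Nikolov and V. Cevher. Identifiability and generalizability from multiple experts in inverse reinforcement learning. \emph{NeurIPS}, 2022.
\bibitem{schlag} A. Schlaginhaufen and M. Kamgarpour. Towards the transferability of rewards recovered via regularized inverse reinforcement learning. \emph{NeurIPS}, 2024.
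\bibitem{janson} S. Janson. \emph{Gaussian Hilbert Spaces}. Cambridge University Press, 1997.
\bibitem{cw} A. Carbery and J. Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\R^n$. \emph{Mathematical Research Letters}, 8:233--248, 2001.
\bibitem{ds} K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, volume 1, 2001.
\bibitem{hmt} N. Halko, P.-G. Martinsson and J. A. Tropp. Finding structure with randomness. \emph{SIAM Review}, 53:217--288, 2011.
\bibitem{slutsky} E. Slutsky. Sulla teoria del bilancio del consumatore. \emph{Giornale degli Economisti}, 51:1--26, 1915.
\bibitem{ng} A. Y. Ng and S. Russell. Algorithms for inverse reinforcement learning. \emph{ICML}, 2000.
\bibitem{metelli} A. M. Metelli, F. Lazzati and M. Restelli. Towards theoretical understanding of inverse reinforcement learning. \emph{ICML}, 2023.
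\bibitem{villin} V. Villin, T. Freihaut, A. Schlaginhaufen, C. Dimitrakakis, M. Kamgarpour and G. Ramponi. Inferring transferable rewards via active inverse reinforcement learning. arXiv:2611.03296, 2026.
\bibitem{shah} R. Shah, N. Gundotra, P. Abbeel and A. Dragan. On the feasibility of learning, rather than assuming, human biases for reward inference. \emph{ICML}, 2019.
\bibitem{allen} R. Allen and J. Rehbeck. Identification with additively separable heterogeneity. \emph{Econometrica}, 87:1021--1054, 2019.
\bibitem{paige} C. C. Paige and M. A. Saunders. Solution of sparse indefinite systems of linear equations. \emph{SIAM Journal on Numerical Analysis}, 12:617--629, 1975.
\bibitem{braverman} M. Braverman, E. Hazan, M. Simchowitz and B. Woodworth. The gradient complexity of linear regression. \emph{COLT}, 2020.
\bibitem{chewi} S. Chewi, J. de Dios Pont, J. Li, C. Lu and S. Narayanan. Query lower bounds for log-concave sampling. \emph{FOCS}, 2023.
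\bibitem{dorn} Y. Dorn et al. Lower bounds for gradient-free convex optimization and convex-concave saddle-point problems. arXiv:2610.00345, 2026.
\end{thebibliography}

\appendix
\section{Appendix}

\subsection{Proof of Proposition \ref{prop:adaptive}}
\label{apn:adaptive}

Let $k=\lceil\frac12\sqrt\kappa\log(40/\epsilon)\rceil$. If $2k\ge n$, we use proposition \ref{prop:upper}, since $m_S\le n$. So assume $2k<n$. We take enough demonstrations that all the estimates below hold with probability $2/3$.

\paragraph{The learner.} It first obtains the answer to $W_0$. Let $W:\R^S\to\U$ be any linear map with $W\one=0$ and $\|W\|\le1$. By subtracting the first answer from the answer to $W_0+\Lambda^{-4}W$ and rescaling, the learner obtains $H^{-1}WV+O(h)$ from one more environment.

Fix a linear isometry $E:\X\to\U$, extended by $E\one=0$. The operator $G_0=E^\top H^{-1}E$ on $\X$ has eigenvalues in $[1/\Lambda,\Lambda]$ and condition number at most $\kappa$. The choice $W=E$ gives a vector $b=G_0V+O(h)$ in $\X$. Put $\psi_1=b/\|b\|$ and $\theta=\ip{\psi_1}{V}$, so that $\Lambda^{-2}/2\le\theta\le1$. With $G=\theta G_0$ and $x=V/\theta$, we have $Gx=b+O(h)$. For a unit vector $\psi\in\X$, the choice $W=E\psi\psi_1^\top$ gives $G\psi+O(h)$.

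For $i=1,\dots,2k$, the learner obtains $g_i=G\psi_i+O(h)$. It then picks a unit vector $\psi_{i+1}\in\X$, orthogonal to the earlier ones, such that $g_i\in\spn(\psi_1,\dots,\psi_{i+1})$. Finally, it computes the solution $\hat x$ of least norm of
\[
\ip{g_i}{\hat x}=\ip{\psi_i}{b},\qquad i=1,\dots,2k,
\]
and outputs $\hat x/\|\hat x\|$. This uses $2k+2$ environments besides $T_0$.

\paragraph{The error.} Since $G$ is symmetric, $x$ satisfies the same equations up to $O(h)$. The matrix $[g_1,\dots,g_{2k}]$ has least singular value at least $\Lambda^{-3}/4$. Hence $\hat x$ is within $O(h)$ of the orthogonal projection of $x$ onto $L=\spn(g_1,\dots,g_{2k})$.

The operator $G'=G+\sum_i(g_i-G\psi_i)\psi_i^\top$ satisfies $G'=G+O(h)$ and $G'\psi_i=g_i$. By induction, $(G')^jb\in L$ for $1\le j\le2k$. Also $x'=(G')^{-1}b=x+O(h)$. Let $a=\lambda_{\min}(G)$, let $\mathsf T_j$ and $\mathsf U_j$ be the Chebyshev polynomials of the first and second kind, and put
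\[
f(z)=\frac{\mathsf T_k(\ell(z))}{\mathsf T_k(\ell(0))},\qquad \ell(z)=\frac{(\kappa+1)a-2z}{(\kappa-1)a}.
\]
Then $f(0)=1$ and $\|f(G)\|\le2e^{-2k/\sqrt\kappa}\le\epsilon/20$.

To pass from $G$ to $G'$, let $X=\ell(G)$ and $\Delta=\ell(G')-X=O(h)$. The three-term recurrence gives
\[
\mathsf T_j(X+\Delta)-\mathsf T_j(X)=\mathsf U_{j-1}(X)\Delta+2\sum_{i=1}^{j-1}\mathsf U_{j-1-i}(X)\,\Delta\,\mathsf T_i(X+\Delta).
\]
Since $X$ is symmetric with $\|X\|\le1$, we have $\|\mathsf T_i(X)\|\le1$ and $\|\mathsf U_i(X)\|\le i+1$. If $2k^2\|\Delta\|\le1$, induction on $j\le k$ bounds the norm of the left side by $2j^2\|\Delta\|$. As $k\le\Lambda$, we get $f(G')=f(G)+O(h)$.

The polynomial $(1-f(z))^2$ has degree $2k$ and is divisible by $z^2$. So $(I-f(G'))^2x'$ lies in $L$. This vector is within $\frac{3\epsilon}{20}\|x\|+O(h)$ of $x$. For $h=\epsilon\Lambda^{-C}$ we conclude that $\|\hat x-x\|\le\epsilon\|x\|/2$. Normalising at most doubles the relative error. \done

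\subsection{Proof of Proposition \ref{prop:core}}
\label{apn:core}

For a Euclidean space $\mathcal Y$, let $\mathsf W(\mathcal Y,p)$ be the law on positive definite operators on $\mathcal Y$ with density proportional to $\det(H)^{p/2-1}e^{-\tr H/2}$. The matrix $\Xi\Xi^\top$ has the Wishart law $\mathsf W(\R^N,p)$. For a subspace $L$, the Schur complement $H/L$ is the operator on $L^\perp$ with quadratic form $u\mapsto\min_{l\in L}\ip{u+l}{H(u+l)}$. This formula shows that Schur complements can be taken one direction at a time.

\begin{lemma}
\label{lem:wishart}
Let $H\sim\mathsf W(\mathcal Y,p)$ with $\dim\mathcal Y=k\ge2$, and let $u\in\mathcal Y$ be non-zero. Write $H^{-1}u=tv$ with $t>0$ and $\|v\|=1$. Then $v$ has density proportional to $\ip{v}{u}_+^p$ on the unit sphere. The variable $\zeta=\|u\|^2/(t\ip vu)$ is $\chi^2_p$ and independent of $v$. Given $(t,v)$, the operator $H/\spn(v)$ has law $\mathsf W(v^\perp,p+2)$.
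\end{lemma}
\emph{Proof.} First let $u$ be random, with a positive density $\varphi$, and independent of $H$. Then $(H,y)$, where $y=H^{-1}u$, has density proportional to $\varphi(Hy)\det(H)^{p/2}e^{-\tr H/2}$. Fix $y=tv$, and put $\alpha=\ip{v}{Hv}$ and $\tilde H=H/\spn(v)$. The map $H\mapsto(Hv,\tilde H)$ has constant Jacobian, its range is given by $\alpha>0$ and $\tilde H\succ0$, and
\[
\det H=\alpha\det\tilde H,\qquad \tr H=\|Hv\|^2/\alpha+\tr\tilde H.
\]
Substitute $Hv=u/t$, which contributes a factor $t^{-k}$, and use $dy=t^{k-1}dt\,dv$. We have $\|Hv\|^2/\alpha=\zeta$ and $\alpha=\zeta\ip vu^2/\|u\|^2$, while $|dt/t|=|d\zeta/\zeta|$. So, given $u$, the density of $(v,\zeta,\tilde H)$ is proportional to
\[
\ip vu_+^p\cdot\zeta^{p/2-1}e^{-\zeta/2}\cdot\det(\tilde H)^{p/2}e^{-\tr\tilde H/2}.
\]
This proves the lemma for almost every $u$, and hence for every $u\ne0$ by rotation and scaling. \done

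We now prove the proposition. Put $D=\binom m2$. Since $q\ge1$, we have $D<n$ and $m\le N-1$.

\paragraph{Step 1: smoothing.} Fixing the learner's internal randomness, we may assume that each $M_i$ and the output $\hat x$ are Borel functions of the earlier answers. By the theorems of Lusin and Tietze, we can replace them by continuous functions without changing the run, except on an event of probability at most $1/20$. Since $\Pr(\|x\|^2\ge20n)\le1/20$, the event
\[
\mathcal E=\Big\{\big\|\hat x-x/\|x\|\big\|<2\epsilon,\ \ \|x\|^2<20n\Big\}
\]
then has probability at least $2/5$. Now give this continuous learner the answers
\[
y_i=H^{-1}z_i,\qquad z_i=M_ix+\eta\xi_i,
\]
where the $\xi_i\in\R^N$ are fresh standard Gaussian vectors. As $\eta\to0$, its output converges pointwise to the original output. By Fatou's lemma, we can fix $\eta>0$ so that $\PP(\mathcal E)\ge1/4$, where $\PP$ is the law of $(x,z_1,y_1,\dots,z_m,y_m)$. No bound below depends on $\eta$.

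\paragraph{Step 2: the law of one answer.} After $j<m$ steps, write $Y=Y_j=[y_1,\dots,y_j]$ and $Z=Z_j=[z_1,\dots,z_j]$, so that $HY=Z$. Both have rank $j$ almost surely. Let $Y^\perp$ be the orthogonal complement of the columns of $Y$, and let $z,y$ denote $z_{j+1},y_{j+1}$. Symmetry of $H$ gives the reciprocity equations
\begin{equation}
\label{eq:step}
Z^\top y=Y^\top z.
\end{equation}
Write the projection of $y$ onto $Y^\perp$ as $tv$, with $t>0$ and $\|v\|=1$. Since $Z^\top Y$ is invertible, $y$ is determined by $tv$ and \eqref{eq:step}.

We claim that, given $(x,Z,Y)$, the operator $H_j=H/\spn(Y)$ has law $\mathsf W(Y^\perp,p_j)$, where $p_j=p+2j$. This holds for $j=0$. Extended by zero on $\spn(Y)$, this operator equals $H-Z(Z^\top Y)^{-1}Z^\top$. So \eqref{eq:step} gives
\[
H_j(tv)=H_jy=z-Z(Z^\top Y)^{-1}Y^\top z=:u.
\]
The vector $u\in Y^\perp$ is a function of $(Z,Y,z)$ and is non-zero almost surely. Since $\xi_{j+1}$ is fresh, conditioning on $z$ does not change the law of $H_j$. Lemma \ref{lem:wishart} therefore describes the law of $(v,t)$ given $(x,Z,Y,z)$, with exponent $p_j$. It also proves the claim for $j+1$.

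We will also need the bound
\begin{equation}
\label{eq:scale}
\EE_\PP|\log t-\tau(Y)|\le CN,\qquad\text{where }\tau(Y)=\EE_\PP[\log t\mid Y].
\end{equation}
Given $Y$, the matrices $M_1,\dots,M_{j+1}$ are fixed, and $(x,H)$ has density proportional to
\[
\det(H)^{p/2-1+j}\exp\Big(-\frac{\|x\|^2}2-\frac{\tr H}2-\sum_{i\le j}\frac{\|Hy_i-M_ix\|^2}{2\eta^2}\Big)
\]
on $\{H\succ0\}$. This density is log-concave because $p\ge2$, and it remains so after adjoining $\xi_{j+1}$. By Cramer's rule, $t^2$ is a ratio of two non-zero polynomials of degree at most $2N$ in $(x,H,\xi_{j+1})$. Thus (P2) gives \eqref{eq:scale}.

\paragraph{Step 3: a comparison experiment.} Define a second law $\QQ$ of $(x,z_1,y_1,\dots,z_m,y_m)$, for the same learner, as follows. The vectors $x$ and $z_i=M_ix+\eta\xi_i$ are drawn as before, but there is no matrix $H$. At step $j+1$, draw $v$ uniformly from the unit sphere of $Y^\perp$. Draw $\log t$ independently, with density $(2N)^{-1}e^{-|\,\cdot\,-\tau(Y)|/N}$. Let $y$ be the solution of \eqref{eq:step} whose projection onto $Y^\perp$ is $tv$. Step 4 shows that $Z^\top Y$ is invertible $\QQ$-almost surely, so this is well defined.

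The two laws differ only in the draws of $(v,t)$, and we bound their divergence by the chain rule. Let $\omega$ be the density of $v$ in lemma \ref{lem:wishart} with respect to the uniform law. By Jensen's inequality, the divergence contributed by $v$ is at most $\log\EE\,\omega^2$, with the expectation under the uniform law. Let $v_1$ be one coordinate of a uniform unit vector. A standard normal variable $g$ is distributed as the product of $v_1$ and an independent positive variable. Hence, by Jensen's inequality and (P1),
\[
\EE\,\omega^2=\frac{2\,\EE|v_1|^{2p_j}}{(\EE|v_1|^{p_j})^2}\le\frac{2\,\EE|g|^{2p_j}}{(\EE|g|^{p_j})^2}\le2\cdot9^{p_j}.
\]
Under $\PP$, given $v$ and all earlier variables, $\log t$ is a constant minus the logarithm of a $\chi^2_{p_j}$ variable. By Stirling's bound, its density is at most $(p_j/2e)^{p_j/2}/\Gamma(p_j/2)\le\sqrt{p_j}$. By \eqref{eq:scale}, the expected divergence contributed by $t$ is at most $\log\sqrt{p_j}+\log(2N)+C$. Summing over $j<m$,
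\begin{equation}
\label{eq:kl}
\KL(\PP\,\|\,\QQ)\le Cm(p+m+\log N).
\end{equation}

\paragraph{Step 4: the posterior in the comparison experiment.} Fix $Y=Y_j$, which has rank $j$ by construction and determines $M_1,\dots,M_j$. Let $L_Y$ be the linear space of pairs $(x,Z)$ for which $Z^\top Y$ is symmetric. Let $\Gamma_Y$ be the Gaussian probability measure on $L_Y$ with density proportional to
\[
\exp\Big(-\frac{\|x\|^2}2-\sum_{i\le j}\frac{\|z_i-M_ix\|^2}{2\eta^2}\Big).
\]
We claim that, under $\QQ$, the law of $(x,Z)$ given $Y$ has density proportional to $|f_Y|$ with respect to $\Gamma_Y$, where
\[
f_Y=\prod_{i=1}^{j-1}\det(Z_i^\top Y_i).
\]
For $i\le j$, the polynomial $\det(Z_i^\top Y_i)$ is non-zero at the point $(0,Y)$ of $L_Y$, and so it is non-zero $\Gamma_Y$-almost everywhere. In particular, the claim for $j$ implies that step $j+1$ of $\QQ$ is well defined.

The claim is trivial for $j=0$. For the induction, condition on $Y$ and on $tv$. The latter conditioning does not change the law of $(x,Z,z)$. Split $z$ into $Y^\top z$ and its projection $z^\perp$ onto $Y^\perp$. Given $(x,Z)$, these are independent non-degenerate Gaussian vectors. Write $y=tv+Ya$ with $a\in\R^j$. Then \eqref{eq:step} reads
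\[
Y^\top z=tZ^\top v+Z^\top Ya.
\]
Changing variables from $Y^\top z$ to $a$ multiplies the joint density by $|\det(Z^\top Y)|$. For fixed $a$, the variables $(x,Z)\in L_Y$ and $z^\perp$ are linear coordinates on $L_{[Y,y]}$. In these coordinates the joint density is proportional to $|f_Y\det(Z^\top Y)|$ times the Gaussian density defining $\Gamma_{[Y,y]}$. This is the claim for $j+1$.

\paragraph{Step 5: conclusion.} Fix the full transcript $Y=Y_m$, which determines $\hat x$. The polynomial $f_Y$ has degree $D$. By the Cauchy--Schwarz inequality and (P1),
\[
\QQ(\mathcal E\mid Y)\le3^D\,\Gamma_Y(\mathcal E)^{1/2}.
\]
Under $\Gamma_Y$, the vector $(x,\xi_1,\dots,\xi_m)$ is standard Gaussian on a linear subspace of codimension at most $D$. The vectors $w\in\R^n$ such that $(w,0,\dots,0)$ lies in this subspace and $w\perp\hat x$ form a space of dimension at least $n-D-1=q$. The projection of $x$ onto a $q$-dimensional subspace of it is standard Gaussian. On $\mathcal E$, this projection has squared norm at most $80n\epsilon^2$. Since $\Pr(\chi^2_q\le s)\le(es/q)^{q/2}$ for all $s>0$,
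\[
\QQ(\mathcal E)\le3^D\big(80e\,n\epsilon^2/q\big)^{q/4}.
\]
Using $D<n$ and $q\log(n/q)\le n$, we obtain $\log(1/\QQ(\mathcal E))\ge\frac q2\log(1/\epsilon)-Cn$.

On the other hand, the data processing inequality gives $\PP(\mathcal E)\log(1/\QQ(\mathcal E))\le\KL(\PP\,\|\,\QQ)+\log2$. Combining this with $\PP(\mathcal E)\ge1/4$, the bound \eqref{eq:kl} and $m^2\le Cn$ yields
\[
q\log(1/\epsilon)\le C(n+mp+m\log N).
\]
This proves the proposition. \done

\end{document}
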